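\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}

\newenvironment{proof}[1][Proof]
 {\begin{trivlist}\item[\hskip\labelsep{\bf #1.}]}
 {\hfill$\square$\end{trivlist}}

\def\kl{\mathrm{kl}}
\def\Var{\mathrm{Var}}
\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\calC{\mathcal{C}}
\def\calP{\mathcal{P}}
\def\calF{\mathcal{F}}
\def\calX{\mathcal{X}}
\def\tL{\tilde{L}}
\def\tJ{\tilde{J}}
\def\tG{\tilde{G}}
\def\tmu{\tilde{\mu}}
\def\bmu{\bar{\mu}}
\def\eps{\varepsilon}
\def\inner#1#2{{\langle #1,#2\rangle}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Clustering in Monte Carlo Information Geometry:\\ The sample threshold and the price of missing it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen and Hadjeres replace the intractable Bregman generator of a mixture family of order $D$ by an average over $m$ Monte Carlo variates, and cluster mixtures in the resulting geometry.
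Under their assumptions, $m\geq D$ variates already give a dually flat space.
We determine how good its clusterings can be.
To split $n$ mixtures into $K$ clusters with nearly optimal Kullback-Leibler loss, $KD$ variates suffice up to logarithmic factors.
They are also necessary, for every proposal distribution, when $D\geq 12\log n$ and $KD\leq n^{1-\Omega(1)}$.
Below this threshold we identify the worst-case approximation ratio with its leading constant:
It equals $(1+o(1))\log n/\log(m/K)$ when $K=n^{o(1)}$ and $m/K$ exceeds every power of $\log n$.
Thus, in families of large order, a ratio $\rho>1$ costs $Kn^{1/\rho+o(1)}$ variates, although $O(K\log K)$ sampled coordinates give any fixed ratio above $1$ for Euclidean $K$-means.
One explicit proposal distribution attains both upper bounds.
\end{abstract}

\noindent {\bf Keywords}: Monte Carlo Information Geometry, Mixture family, Bregman $K$-means, Importance sampling, Lower bound, Skew Jensen divergence.

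\section{Introduction}

We set up the clustering problem in \S\ref{sec:setup}, state the results in \S\ref{sec:results}, and compare them with earlier work in \S\ref{sec:prior}.

\subsection{Bregman clustering with a Monte Carlo generator}\label{sec:setup}

Fix linearly independent probability densities $p_0,\ldots,p_D$ with respect to a measure $\mu$, all positive on $\calX$.
Their strictly convex combinations $p_\eta$ form a {\em mixture family} of order $D$.
We write $\mu f$ for $\int f\,\mathrm{d}\mu$, and we use natural logarithms.
The negative entropy $G(\eta)=\mu(p_\eta\log p_\eta)$ generates the Kullback-Leibler (KL) divergence:
\[
B_G(\eta:\eta')=\mu\,\kl(p_\eta:p_{\eta'}),\qquad \kl(a:z):=a\log\frac az-a+z .
\]
Monte Carlo Information Geometry~\cite{NH} draws iid variates $x_1,\ldots,x_m$ from a {\em proposal} density $q$ and sets
\[
\tmu:=\frac1m\sum_{l=1}^m\frac{\delta_{x_l}}{q(x_l)},\qquad \tG(\eta):=\tmu(p_\eta\log p_\eta),
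\qquad\mbox{so that}\quad B_{\tG}(\eta:\eta')=\tmu\,\kl(p_\eta:p_{\eta'}).
\]
Under a non-degeneracy assumption, Nielsen and Hadjeres show that $\tG$ is almost surely strictly convex once $m\geq D$, and that it tends to $G$ as $m\to\infty$.
Their application is Bregman $K$-means~\cite{BMDG} on a set of mixtures.
They give no finite-sample guarantee for it.

Let $a_i=p_{\eta_i}$, $i\in[n]$, be the mixtures to be clustered, with repetitions allowed.
A {\em $K$-partition} is a partition of $[n]$ into at most $K$ clusters.
For a cluster $C$ with mean density $\bar a_C$, define the function on $\calX$
\[
E_C:=\sum_{i\in C}\kl(a_i:\bar a_C)=\min_{z\geq 0}\sum_{i\in C}\kl(a_i:z).
\]
The $K$-means losses of a $K$-partition $\calC$ for the generators $G$ and $\tG$ are
\[
L(\calC):=\sum_{C\in\calC}\mu E_C,\qquad \tL(\calC):=\sum_{C\in\calC}\tmu E_C .
\]

\begin{definition}[Quality of a sample]
The {\em approximation ratio} of a sample is the least $\rho\geq1$ such that every minimizer $\calC$ of $\tL$ satisfies $L(\calC)\leq\rho\min L$.
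Its {\em error factor} is the least $\rho\geq 1$ such that $L/\rho\leq\tL\leq\rho L$ on all $K$-partitions.
\end{definition}

\subsection{The number of variates needed for clustering}\label{sec:results}

Throughout, $n$ exceeds an absolute constant, $c$ denotes a sufficiently large absolute constant, and $\lesssim$ hides absolute constants.
The first result holds even when the proposal is designed with full knowledge of the data.

\begin{theorem}[Lower bound for every proposal]\label{thm:lower}
Let $2\leq K\leq m\leq n/\log^2n$ and $1\leq T\leq K/2$ be integers, and let $\delta\in(0,1)$.
There are $n$ mixtures in a family of order at most $4(m/T)\log n$ with the following property.
For every proposal, with probability at least $1-\delta$, the approximation ratio and the error factor are both at least
\[
\rho_-:=\frac{\log\bigl(n/(20T)\bigr)}{\log\bigl(20(m/K)\log n\bigr)} .
\]
On this event, if $\tG$ is strictly convex, then {\em every} minimizer of $\tL$ has true loss at least $\rho_-\min L$.
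\end{theorem}

The choice $T=\lfloor K/2\rfloor$ gives order at most $12(m/K)\log n$.
So the obstruction occurs among families of order at most $D$ as long as $m\leq KD/(12\log n)$.
The next two results use the proposal of Eq.~\ref{eq:q}.
They show that neither the range nor the size of the obstruction can be much increased.

\begin{theorem}[Above the threshold]\label{thm:above}
Let $\eps\in(0,\frac12]$ and $m\geq cKD\eps^{-4}\log^4n$.
For any $n$ mixtures in any family of order $D$, with probability at least $1-1/n$ we have $|\tL-L|\leq\eps L$ on all $K$-partitions.
\end{theorem}

\begin{theorem}[Below the threshold]\label{thm:below}
Let $3K\log^{12}n\leq m\leq n$.
For any $n$ mixtures in a family of any order, with probability at least $1-1/n$, the approximation ratio and the error factor are both at most
\[
\rho_+:=\frac{\log n}{\log\bigl(m/(K\log^{12}n)\bigr)} .
\]
On this event, $\tL(\calC)\leq\gamma\min\tL$ implies $L(\calC)\leq\gamma\rho_+\min L$.
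\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Families & Number of variates & Approximation ratio\\ \hline\hline
Order at most $D$ & $m/(KD\log^4n)\to\infty$ & $1+o(1)$\\
Order at most $D$, with $K=n^{o(1)}$ & $m\leq KD/(12\log n)$ & $(1+o(1))\log n/\log(m/K)$\\
Any order, any $K\geq2$ & any $m$ in the range below & $(1+o(1))\log n/\log(m/K)$\\ \hline
\end{tabular}
\caption{The worst case over the data, for the best proposal.
The last two rows assume $m\leq n/\log^2n$ and $\log(m/K)/\log\log n\to\infty$, and use $T=\lfloor K/2\rfloor$ and $T=1$, respectively.
The error factor obeys the same laws.\label{tab:summary}}
\end{table}

Table~\ref{tab:summary} combines the three theorems.
Let us point out two further consequences.
First, suppose that $D\geq12\log n$ and $KD\leq n^{1-\beta}$ for a fixed $\beta\in(0,1)$.
For $K\leq m\leq KD/(12\log n)$ we get
\[
\rho_-\geq\frac{\log(n/(10K))}{\log(2D)}\geq\frac1{1-\beta}-o(1).
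\]
Hence any fixed ratio strictly between $1$ and $1/(1-\beta)$ takes $KD$ variates, up to powers of $\log n$.
Second, take $K=m=\lfloor\sqrt n\rfloor$.
Then the order is $O(\log n)$, so the number of variates is exponential in the order, and yet the ratio is $\Omega(\log n/\log\log n)$.

\subsection{Prior work}\label{sec:prior}

Drawing variates is a form of feature selection.
For Euclidean $K$-means, Cohen et al.~\cite{CEMMP}, improving on Boutsidis et al.~\cite{BMD}, preserve the losses of all partitions within $1\pm\eps$ by sampling $O(\eps^{-2}K\log K)$ coordinates.
Theorem~\ref{thm:lower} rules out a KL analogue, already for $K=2$.
Chaudhuri and McGregor~\cite{CM} compare the KL loss with the Hellinger loss, which is Euclidean, at the cost of a factor $O(\log n)$.
Together these works yield the ratio $O(\log n)$.
This is the best earlier guarantee known to us without an assumption on density ratios.

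Abdullah et al.~\cite{AKMVV} reduce dimension for pairwise Jensen-Shannon, Hellinger and symmetrized $\chi^2$ divergences, using nonlinear maps.
McAllester and Stratos~\cite{MS} show that $m$ observations cannot certify, in a distribution-free way, a mutual information above $O(\log m)$.
The denominator $\log(m/K)$ has a similar origin, although here the densities are known and the proposal is free.

Our proposal is given by the ridge leverage scores~\cite{AM,CMM} of the square-root densities.
Replacing a cluster by a few random members goes back to Inaba et al.~\cite{IKI}.
Other borrowed tools are credited where they appear.

\subsection{Paper organization}

The lower bound is proved in \S\ref{sec:lower}, where a two-cluster example precedes the general construction.
The proposal and a concentration lemma are given in \S\ref{sec:tools}.
They are applied above the threshold in \S\ref{sec:above} and below it in \S\ref{sec:below}.
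We close with open questions in \S\ref{sec:concl}.
Appendix~\ref{sec:app} proves some scalar inequalities.

\section{Mixtures that defeat every proposal}\label{sec:lower}

\subsection{The case of two clusters}

We first describe the idea informally.
Start from $n$ copies of the uniform distribution on outcomes $y_1,\ldots,y_N$, with $m\ll N\ll n$.
Mark $N$ of the copies, and let the $j$-th marked copy move a tiny mass $t$ from $y_j$ to an outcome of its own.
In a cluster of size $k$, a marked copy contributes about $t\log k$ to the loss.
Separating the marked copies from the rest therefore costs $Nt\log N$.
But $m$ variates reveal at most $m$ marks.
The other marked copies stay with the unmarked ones, at a cost close to $Nt\log n$.

This example has order larger than $m$, so its Monte Carlo generator is degenerate.
To remove this defect, we place $T$ copies of the example at different places in one mixture family.
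The copies share their components, and only $O(\log T)$ further components are needed to make each copy depend on its own outcomes.

\subsection{The general case}

We now prove Theorem~\ref{thm:lower}. Put
\[
Q=\Bigl\lceil\frac{m\log n}{T}\Bigr\rceil,\quad N=TQ,\quad H=\lceil\log_2T\rceil,\quad
k_0=\Bigl\lfloor\frac nT\Bigr\rfloor-Q,\quad w=\Bigl\lceil\frac{Q}{\lfloor K/T\rfloor-1}\Bigr\rceil .
\]
Since $m\log n\leq N\leq2m\log n$ and $\lfloor K/T\rfloor-1\geq K/(3T)$, we have
\begin{equation}\label{eq:params}
k_0\geq\frac n{2T}>Q,\qquad 2\leq w\leq 7\frac mK\log n,\qquad
\frac{(N-m-K)\log k_0}{N(1+\log w)}>\rho_- .
\end{equation}
The last inequality uses $(1-2/\log n)\log k_0\geq\log k_0-2$, together with $2e^2<20$ and $7e<20$.

\paragraph{The family.}
Let $\mu$ be the counting measure on the outcomes $x_{g,j}$, $y_j$ and $z_{l,\sigma}$, where $0\leq g<T$, $j\in[Q]$, $l\in[H]$ and $\sigma\in\{0,1\}$.
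Let $g_l$ be the $l$-th binary digit of $g$.
We use the following components:
\begin{itemize}
\item $P_j$, uniform on $\{x_{g,j}:0\leq g<T\}$;
\item the point masses $\delta_{y_j}$;
\item $U_{l,\sigma}$, which has mass $\frac12$ at $z_{l,\sigma}$ and spreads the rest uniformly on $\{x_{g,j}:g_l=\sigma,\ j\in[Q]\}$.
\end{itemize}
They are linearly independent, and the order is $2Q+2H-1\leq4(m/T)\log n$.

\paragraph{The data.}
Let $b_g$ be the average of the $Q+H$ components $\delta_{y_j}$ and $U_{l,1-g_l}$.
Then $b_g(x_{g',j})=0$ if and only if $g'=g$.
Divide $[n]$ into $T$ groups of size at least $\lfloor n/T\rfloor$.
Group $g$ has $Q$ {\em marked} points $s=(g,j)$, with densities
\[
b_g+tT(P_j-\delta_{y_j}),
\]
and its other points have density $b_g$. Here $t>0$ is small.

To obtain a common support and positive mixture weights, let $\bar p$ be the average of all components.
Replace each component $p$ by $(1-t^2)p+t^2\bar p$, and each data density $a$ by $(1-2t^2)a+2t^2\bar p$.
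The new components are positive and linearly independent, and the new data are strictly convex combinations of them.

\paragraph{The weights.}
Let $W_x=\tmu(\{x\})$.
For any proposal, $q(x)\leq1$ and $\bbE W_x\leq1$.
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:weights}
W_x\in\{0\}\cup[1/m,|\calX|/\delta]\quad\mbox{for all }x.
\end{equation}
We assume this from now on.
In the rest of this section, asymptotic notation refers to $t\to0$ with $n,K,m,T,\delta$ fixed.
It is uniform over the weights allowed by Eq.~\ref{eq:weights}, so one value of $t$ serves all proposals.

\paragraph{The losses.}
Call a partition {\em pure} if no cluster meets two groups.
Since the $b_g$ are distinct, an impure partition has $L=\Omega(1)$.

At any outcome, at most one point of a given group deviates from the unmarked value.
If that value is $b>0$ and the deviation is $\Delta\neq0$, a cluster of size $k$ containing the deviating point pays
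\[
e_k(b,\Delta)=(b+\Delta)\log(b+\Delta)+(k-1)b\log b-(kb+\Delta)\log(b+\Delta/k).
\]
As a function of real $k\geq1$, this vanishes at $1$, is nonnegative, and has second derivative $-\Delta^2/(k^2(kb+\Delta))$.
So it is strictly concave and strictly increasing.

The marked point $s=(g,j)$ deviates at $x_s:=x_{g,j}$, where $b=O(t^2)$ and $\Delta\sim t$.
There $e_k=t(\log k+o(1))$.
It also deviates at $y_j$ and at $x_{g',j}$ for $g'\neq g$, where $b=\Omega(1)$ and $\Delta=O(t)$.
There $e_k=\frac{\Delta^2}{2b}(1-\frac1k+O(t))$.

Call $s$ {\em seen} if $W_{x_s}>0$. At most $m$ points are seen.
Writing $C(s)$ for the cluster of $s$, we obtain for pure partitions
\begin{equation}\label{eq:losses}
L(\calC)=t\sum_s\log|C(s)|+o(t),\qquad \tL(\calC)=\sum_s\phi_s(|C(s)|).
\end{equation}
Each $\phi_s$ vanishes at $1$, and is either identically zero or strictly concave and strictly increasing. Moreover,
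\begin{equation}\label{eq:phi}
\phi_s(k)=\begin{cases}
tW_{x_s}(\log k+o(1))&\mbox{if $s$ is seen},\\
c_s\bigl(1-\frac1k+O(t)\bigr),\mbox{ with }0\leq c_s=O(t^2),&\mbox{otherwise.}
\end{cases}
\end{equation}
In each group we may put the unmarked points in one cluster, and the marked points in $\lfloor K/T\rfloor-1$ clusters of size at most $w$. Hence
\begin{equation}\label{eq:opt}
0<\min L\leq tN\log w+o(t).
\end{equation}

\begin{lemma}[Unseen points join large clusters]\label{lem:structure}
Suppose that $\min\tL>0$ and that $\calC$ is a pure minimizer of $\tL$.
Then at least $N-m-K$ marked points lie in clusters of size at least $k_0$.
\end{lemma}

\begin{proof}
Call a point {\em idle} if it is unmarked or has $\phi_s\equiv0$.
Suppose that two clusters of one group contain idle points.
If either also contains a point that is not idle, strict concavity shows that moving one idle point, in one of the two directions, decreases $\tL$.
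Otherwise the two clusters can be merged at no cost.
The freed cluster can then isolate a point with $\phi_s(|C(s)|)>0$, which again decreases $\tL$.
So all idle points of the group lie in one cluster $C_0$, of size $k'\geq k_0$.

Let $C$ be another cluster of the group. Its size $k$ is at most $Q<k'$.
We claim that if $k\geq2$, then $C$ contains no unseen point.
Suppose that it contains an unseen point $s$. We use Eq.~\ref{eq:phi} in three cases.

If $C_0$ contains a seen point, exchange that point with $s$.
This gains $\Omega(t)$ and costs $O(t^2)$.

If $C_0$ contains no seen point but $C$ does, move $s$ to $C_0$.
This also gains $\Omega(t)$ and costs $O(t^2)$.

If neither contains a seen point, let $c^*$ be the largest coefficient $c_{s'}$ in $C\cup C_0$.
It is positive because $s$ is not idle.
Isolate a point attaining $c^*$, and merge the rest of $C\cup C_0$.
Let $Ac^*$ and $A'c^*$ be the sums of the coefficients over $C$ and $C_0$, so that $A\leq k$ and $A'\leq Q$.
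Up to $O(t)$, the decrease of $\tL/c^*$ is
\[
1+\frac{A+A'-1}{k+k'-1}-\frac Ak-\frac{A'}{k'}\ \geq\ \frac{Q+k-1}{k'+k-1}-\frac Q{k'}\ >\ 0,
\]
because the left side is decreasing in $A$ and in $A'$.

Each case contradicts minimality.
So every unseen marked point lies in the cluster $C_0$ of its group or is a singleton, and there are at most $K$ singletons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Eq.~\ref{eq:opt}, an impure minimizer of $\tL$ has $L/\min L=\Omega(1/t)$.
If $\min\tL>0$, Lemma~\ref{lem:structure} shows that every pure minimizer has $L\geq t(N-m-K)\log k_0-o(t)$.
By Eqs.~\ref{eq:params} and~\ref{eq:opt}, all minimizers then have $L\geq\rho_-\min L$.
This case includes that of a strictly convex $\tG$, since there are more than $K$ distinct data points.

If a pure minimizer has $\tL=0$, its points that are not idle are singletons.
Merging the idle points of each group gives a minimizer with at least $N-K$ marked points in clusters of size at least $k_0$.
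The same bound on the approximation ratio follows.

It remains to bound the error factor $\rho$.
If no point is seen, the partition into groups has $L=\Omega(t)$ and $\tL=O(t^2)$, and we are done.
Otherwise consider two pure partitions.
In $\calC_1$, the unseen marked points join the unmarked points of their group, and the seen points form clusters of size at most $w$.
In $\calC_2$, the roles of seen and unseen points are exchanged.
If $\tL(\calC_1)=0$, then $\rho=\infty$.
If not, Eqs.~\ref{eq:losses} and~\ref{eq:phi} give
\[
\rho^2\geq\frac{\tL(\calC_2)}{\tL(\calC_1)}\cdot\frac{L(\calC_1)}{L(\calC_2)}
\geq\frac{\log k_0}{\log w}\cdot\frac{(N-m)\log k_0}{N\log w+m\log n}-o(1).
\]
Since $m\log n\leq N$, this exceeds $\rho_-^2$ by Eq.~\ref{eq:params}.
\end{proof}

\begin{remark}
Take for $q$ the uniform mixture of the components, as recommended in~\cite{NH}.
If $m/(D\log D)\to\infty$, then with probability tending to one the sample contains every $y_j$, every $z_{l,\sigma}$, and some $x_{g,j}$ for each $j$.
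The components are linearly independent on such a sample.
So for large $K$ and $T=\lfloor K/2\rfloor$, the bad clusterings are the exact optima of a proper dually flat space.
\end{remark}

\section{A proposal distribution for clustering}\label{sec:tools}

\subsection{Ridge leverage of the square-root densities}

Let $r_i=\sqrt{a_i}$ and $r=(r_i)_{i\in[n]}$.
Let $\Gamma=\mu(rr^\top)$ be the matrix of Bhattacharyya coefficients, with eigenvalues $\lambda_1\geq\cdots\geq\lambda_n$.
With $\lambda=\frac1K\sum_{j>K}\lambda_j$ and $^+$ denoting the pseudo-inverse, define
\begin{equation}\label{eq:q}
q(x)\ \propto\ r(x)^\top(\Gamma+\lambda I)^{+}r(x).
\end{equation}
The normalizing constant is $\sum_{\lambda_j>0}\lambda_j/(\lambda_j+\lambda)\leq2K$.
After discarding a null set, $r(x)$ lies in the range of $\Gamma$.
The Cauchy-Schwarz inequality then gives, pointwise on $\calX$,
\begin{equation}\label{eq:lev}
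\inner ur^2\leq2Kq\,\bigl(\mu\inner ur^2+\lambda\|u\|^2\bigr)\qquad(u\in\bbR^n).
\end{equation}

Let $\bar r_C$ and $v_C$ be the pointwise mean and variance of $(r_i)_{i\in C}$, and put $V_\calC=\sum_{C\in\calC}|C|v_C$.
The quantity $|C|v_C$ is the supremum of $\inner ur^2$ over vectors $u$ that are supported on $C$, sum to zero and have norm at most one.
Also $\mu V_\calC=\mathrm{tr}((I-\Pi)\Gamma)$ for an orthogonal projection $\Pi$ of rank at most $K$.
Therefore
\begin{equation}\label{eq:env}
v_C\leq2Kq\Bigl(\mu v_C+\frac\lambda{|C|}\Bigr),\qquad K\lambda\leq\mu V_\calC,\qquad V_\calC\leq4Kq\,\mu V_\calC .
\end{equation}
We also use the following comparison in the style of~\cite{CM}, proved in Appendix~\ref{sec:app}:
\begin{equation}\label{eq:cm}
|C|v_C\leq E_C\leq18\,|C|v_C\log n .
\end{equation}

\subsection{Concentration at all scales}

Write $\nu=\tmu-\mu$ and $\bmu=\tmu+\mu$.
Cluster losses may have very different magnitudes, so we need a form of Bernstein's inequality in which the truncation level is chosen after sampling.

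\begin{lemma}[Truncated Bernstein inequality]\label{lem:clip}
Let $\calF$ be a finite set of integrable functions, let $\tau,\delta\in(0,1]$, and put $\kappa=2\log(8|\calF|/\delta)/(\tau m)$.
With probability at least $1-\delta$, for every integrable $f$, every scalar multiple $\hat f$ of a member of $\calF$, and every $b\geq0$,
\[
|\nu f|\leq\tau\mu|f|+10\kappa b+2\bmu(|f|-bq)_++4\bmu|f-\hat f| .
\]
\end{lemma}

\begin{proof}
Let $P$ be the law with density $q$, and $P_m$ the empirical law of the variates.
For a fixed function $0\leq Y\leq b_0$, Bernstein's inequality and $\Var\,Y\leq b_0PY$ give
\[
|(P_m-P)Y|\leq\tau PY+\kappa b_0,
\]
except with probability $\delta/(4|\calF|)$.

Let $Z$ be the positive or the negative part of $f/q$, for some $f\in\calF$.
Put $b_0=\inf\{s\geq0:P(Z>s)\leq\kappa\}$, and apply the last display to $\min(Z,b_0)$ and to the indicator of $\{Z>b_0\}$.
We get $(P_m+P)(Z>b_0)\leq4\kappa$ and
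\[
|(P_m-P)Z|\leq\tau PZ+\kappa b_0+(P_m+P)(Z-b_0)_+ .
\]
If $b\geq b_0$, use $(Z-b_0)_+\leq(Z-b)_++b\,1_{Z>b_0}$.
If $b<b_0$, then $P(Z\geq b_0)\geq\kappa$, so that $\kappa b_0\leq\kappa b+P(Z-b)_+$.
In both cases
\[
|(P_m-P)Z|\leq\tau PZ+5\kappa b+2(P_m+P)(Z-b)_+ .
\]
Adding the two parts proves the claim for $f=\hat f\in\calF$.
Multiples follow by homogeneity, and general $f$ by the triangle inequality.
\end{proof}

\section{Clustering above the threshold}\label{sec:above}

We approximate each function $E_C$ by that of a small weighted subset of $C$.
The weights come from the next lemma.
Sensitivity bounds of this kind are known~\cite{MMWY}, as is the exchange argument~\cite{BMV}; we include a proof for completeness.
Put $\omega(u)=\min(u^2,|u|)$.

\begin{lemma}[Layers]\label{lem:layers}
Let $U\subset\bbR^C$ be a subspace of dimension at most $D$.
There are integers $1\leq j_i\leq|C|$ such that $Z:=\sum_{i\in C}1/j_i\leq4D\log n$ and
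$j_i\,\omega(u_i)\leq\sum_{l\in C}\omega(u_l)$ for all $u\in U$ and $i\in C$.
\end{lemma}

\begin{proof}
Write the elements of $U$ as $u_i=\inner{w_i}y$, with fixed $w_i\in\bbR^D$.
We claim that every nonempty $I\subset C$ has a nonempty subset $I'$ of size at most $2D$ with $u_i^2\leq\sum_{l\in I'}u_l^2$ for all $i\in I$ and $u\in U$.
This is clear if $|I|\leq2D$ or if these $w_i$ all vanish.
Otherwise work in their span, and choose $I'$ of size $2D$ to maximize the determinant of $A=\sum_{l\in I'}w_lw_l^\top$.
Some $l\in I'$ has $w_l^\top A^{-1}w_l\leq\frac12$.
Exchanging it for $i\in I\setminus I'$ multiplies the determinant by at least $\frac12(1+w_i^\top A^{-1}w_i)$.
Hence $w_i^\top A^{-1}w_i\leq1$, and the claim follows from the Cauchy-Schwarz inequality.

Since $s\mapsto\min(s,\sqrt s)$ is increasing and subadditive, we also have $\omega(u_i)\leq\sum_{l\in I'}\omega(u_l)$.
Remove such subsets from $C$ one after another, and let $j_i$ be the round in which $i$ is removed.
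Summing over the first $j_i$ rounds gives the required inequality, and $Z\leq2D(1+\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Let $\tau$ be a small absolute multiple of $\eps$, and let $R=\lceil4D\tau^{-2}\log^2n\rceil$.
Fix a cluster $C$, and put $u_i=a_i/\bar a_C-1$.
As $x$ varies, the vector $u(x)$ stays in the column space of the matrix with rows $\eta_i-\bar\eta_C$.
Apply Lemma~\ref{lem:layers} to that space.
We have $-1\leq u_i\leq n-1$ and $\sum u_i=0$, so $\sum|u_i|\leq2|C|$.
The scalar bounds
\[
\frac{u^2}{2+2u/3}\leq\kl(1+u:1)\leq\min\bigl(u^2,\,u\log(1+u)\bigr)
\]
give $\frac13\bar a_C\,\omega(u_i)\leq\kl(a_i:\bar a_C)\leq\bar a_C\,\omega(u_i)\log n$.
In particular, $j_i\,\omega(u_i)\leq3E_C/\bar a_C$.

For the analysis only, draw $R$ independent indices from $C$ with probabilities $1/(Zj_i)$, and give each drawn index the weight $Zj_i/R$.
Let $X$, $S$ and $W$ be the weighted sums of $\kl(a_i:\bar a_C)$, of $u_i$ and of $1$.
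Their means are $E_C$, $0$ and $|C|$.
Since $(Z/R)\log n\leq\tau^2$ and $u_i^2\leq(1+|u_i|)\omega(u_i)$, we have pointwise
\begin{align*}
\Var X&\leq\frac ZR\sum_ij_i\,\kl(a_i:\bar a_C)^2\leq3\tau^2E_C^2,\\
\bbE S^2&\leq\frac ZR\sum_ij_iu_i^2\leq9\tau^2|C|E_C/\bar a_C,\qquad
\Var W\leq\frac ZR\sum_ij_i\leq\tau^2|C|^2 .
\end{align*}
Let $\hat E$ be the minimum over $z$ of the weighted sum of $\kl(a_i:z)$.
It is attained at the weighted mean $\hat z=\bar a_C(1+S/W)$, and $X-\hat E=W\kl(\hat z:\bar a_C)$.
Hence $0\leq X-\hat E\leq\min(X,\bar a_CS^2/W)$.
The event $W<|C|/2$ has probability at most $4\tau^2$, so
\[
\bbE|\hat E-E_C|\leq\sqrt{\Var X}+\frac{2\bar a_C\,\bbE S^2}{|C|}+2\tau\sqrt{\bbE X^2}\lesssim\tau E_C .
\]

Up to the scalar $Z/R$, the function $\hat E$ is determined by $R$ pairs $(i,j_i)$.
We may therefore apply Lemma~\ref{lem:clip} to one family of $n^{2R}$ functions, common to all clusters, with $\delta=1/n$.
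Then $\kappa\lesssim D\log^3n/(\tau^3m)$, and the hypothesis on $m$ gives $\kappa K\log n\leq\tau$.

Take $f=E_C$, $\hat f=\hat E$ and $b=36K(\mu E_C+\lambda)\log n$.
By Eqs.~\ref{eq:env} and~\ref{eq:cm}, $E_C\leq bq$.
Averaging the conclusion of the lemma over the drawn indices yields
\[
|\nu E_C|\lesssim\tau(\bmu E_C+\lambda)\qquad\mbox{for all clusters }C.
\]
Sum this over a $K$-partition and use $K\lambda\leq\mu V_\calC\leq L(\calC)$.
We get $|\tL-L|\lesssim\tau(L+\tL)$, which proves the theorem.
\end{proof}

\section{Clustering below the threshold}\label{sec:below}

\subsection{The skew Jensen loss}

For $M\geq2$, the scaled skew Jensen divergence~\cite{NB} of $a\log a$ with skew $1/M$ is
\[
d(a:z):=a\log a+(M-1)z\log z-Mw\log w,\qquad w=\frac{a+(M-1)z}M .
\]
It serves in~\cite{NH} to avoid computing gradients.
Here it identifies the part of the KL loss that about $KM$ variates can capture.
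Put $h(a,z)=(\sqrt a-\sqrt z)^2$ and $\Lambda=\log(2M)$, and define pointwise
\[
\varphi_C(z)=\frac1{|C|}\sum_{i\in C}d(a_i:z),\qquad \ell_C=\min_{z\geq0}\varphi_C(z),\qquad F_\calC=\sum_{C\in\calC}|C|\ell_C .
\]
The skew Jensen losses are $J(\calC)=\mu F_\calC$ and $\tJ(\calC)=\tmu F_\calC$.

\begin{lemma}[Properties of the skew Jensen divergence]\label{lem:skew}
\leavevmode
\begin{enumerate}
\item[(i)] We have $h/2\leq d\leq9\Lambda h$. Consequently $V_\calC/2\leq F_\calC\leq9\Lambda V_\calC$.
\item[(ii)] There are maps $\Phi,\Psi$ from $[0,\infty)$ to a Hilbert space such that
\[
d(a:y)+d(y:z)-d(a:z)=\inner{\Phi(a)-\Phi(y)}{\Psi(z)-\Psi(y)},
\]
with $\|\Phi(a)-\Phi(y)\|^2\leq2Mh(a,y)$ and $\|\Psi(z)-\Psi(y)\|^2\leq2h(z,y)$.
\item[(iii)] If $e^4\leq M\leq n$, then $|C|\ell_C\leq E_C\leq\frac{\log n}{\log M-3}\,|C|\ell_C$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec:app}.
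Part (ii) is a skew form of the Hilbert embedding of the Jensen-Shannon divergence~\cite{FT}.

\begin{theorem}[Sampling the skew Jensen loss]\label{thm:skew}
Let $\eps\in(0,\frac12]$ and $m\geq cKM(\Lambda/\eps)^5\log n$.
With probability at least $1-1/(2n)$, we have $|\tJ-J|\leq\eps J$ on all $K$-partitions.
\end{theorem}

The linear dependence on both $K$ and $M$ is what gives the sharp constant in Theorem~\ref{thm:below}.
With so few variates the loss of a single cluster need not be preserved, so we compare whole partitions with a fixed one.

\begin{proof}
Let $\tau$ be a small absolute multiple of $\eps/\Lambda$, so that $m\geq KM\tau^{-5}\log n$.
Put $R=\lceil M/\tau^2\rceil$.
Fix a minimizer $\calP$ of $J$, and let $\calC$ be any $K$-partition.
For an index $i$, let $C$ and $P$ denote its clusters in $\calC$ and $\calP$, and put
\[
s_i=v_C+v_P+(\bar r_C-\bar r_P)^2,\qquad e_i=s_i+(r_i-\bar r_P)^2,\qquad
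\sigma_i=\mu s_i+\frac{2\lambda}{|C|}+\frac{2\lambda}{|P|}.
\]
We have $(\bar r_C-\bar r_P)^2\leq2(r_i-\bar r_C)^2+2(r_i-\bar r_P)^2$.
With Eqs.~\ref{eq:lev} and~\ref{eq:env}, this gives
\begin{equation}\label{eq:budget}
s_i\leq2Kq\sigma_i,\qquad \sum_ie_i\leq4(V_\calC+V_\calP),\qquad \sum_i\sigma_i\leq5\mu(V_\calC+V_\calP).
\end{equation}

{\em Step 1: Rough centers.}
For each cluster $C$ of either partition, draw $5+R$ independent uniform indices in $C$.
Below, $\bbE$ and $\|\cdot\|_2$ refer to these draws, at a fixed point of $\calX$.
Let $y_C$ be the pointwise median of the first five densities, and let $Y_C=(\sqrt{y_C}-\bar r_C)^2$.
The event $Y_C>sv_C$ forces three of the five draws to deviate that much.
By Markov's inequality it has probability at most $10s^{-3}$, so $\|Y_C\|_2\leq5v_C$.
It follows that
\begin{equation}\label{eq:moments}
\|h(y_C,y_P)\|_2\lesssim s_i,\qquad \|h(a_i,y_C)\|_2+\|h(a_i,y_P)\|_2\lesssim e_i,\qquad \|\varphi_C(y_C)\|_2\lesssim\Lambda v_C .
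\end{equation}
Let $\Delta_i=d(a_i:y_C)-d(a_i:y_P)$, and let $g_C=\varphi_C(y_C)-\ell_C\geq0$ be the gain from optimizing the center.
Then
\begin{equation}\label{eq:decomp}
F_\calC=F_\calP+\sum_i(\Delta_i-g_C+g_P).
\end{equation}

Let $\hat g_C$ be the supremum over $z$ of the average of $d(a_j:y_C)-d(a_j:z)$ over the last $R$ drawn indices $j$.
Over all partitions and all draws, there are at most $n^{11}$ functions $\Delta_i$ and at most $n^{R+5}$ functions $\hat g_C$.
Apply Lemma~\ref{lem:clip} with $\delta=1/(4n)$ to the first family together with $F_\calP$, and again to the second family.
The two parameters $\kappa$ satisfy
\[
\kappa_1\lesssim\frac{\log n}{\tau m}\leq\frac{\tau^4}{KM},\qquad
\kappa_2\lesssim\frac{M\log n}{\tau^3m}\leq\frac{\tau^2}K .
\]
Fix a sample for which both conclusions hold.

{\em Step 2: Changing the center of one point.}
Lemma~\ref{lem:skew}(i,ii) and $\Lambda\leq M$ give
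\[
|\Delta_i|\leq9\Lambda h(y_C,y_P)+2\sqrt{Mh(a_i,y_P)h(y_C,y_P)}\leq\tau h(a_i,y_P)+\frac{10M}\tau h(y_C,y_P).
\]
Take $b=20KM\tau^{-2}\sigma_i$.
When $h(y_C,y_P)\leq s_i/\tau$, we get $(|\Delta_i|-bq)_+\leq\tau h(a_i,y_P)$.
By Eq.~\ref{eq:moments}, the opposite event has probability $O(\tau^2)$, and $\|\Delta_i\|_2\lesssim\Lambda e_i$.
The Cauchy-Schwarz inequality gives $\bbE(|\Delta_i|-bq)_+\lesssim\tau\Lambda e_i$.
Hence, by Lemma~\ref{lem:clip},
\begin{equation}\label{eq:delta}
\bbE|\nu\Delta_i|\lesssim\tau\Lambda(\bmu e_i+\sigma_i).
\end{equation}

{\em Step 3: The gains.}
Let $\xi$ be the average of $\Phi(a_j)$ over the last $R$ drawn indices, minus its average over $C$.
Then $\bbE\|\xi\|^2\leq2Mv_C/R\leq2\tau^2v_C$.
By Lemma~\ref{lem:skew}(ii), the function of $z$ that defines $\hat g_C$ equals
\[
\varphi_C(y_C)-\varphi_C(z)+\inner\xi{\Psi(z)-\Psi(y_C)} .
\]
Averaging $h(y_C,z)\leq2h(a_j,y_C)+2h(a_j,z)$ over $C$ gives $h(y_C,z)\leq4(\varphi_C(y_C)+\varphi_C(z))$.
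So the inner product has absolute value at most $\tau(\varphi_C(y_C)+\varphi_C(z))+2\|\xi\|^2/\tau$.
Taking suprema over $z$, and using $\ell_C\leq\varphi_C(y_C)$, we obtain
\[
|\hat g_C-g_C|\leq2\tau\varphi_C(y_C)+2\|\xi\|^2/\tau,\qquad\mbox{hence}\quad \bbE|\hat g_C-g_C|\lesssim\tau\Lambda v_C .
\]
Now take $b=2K\Lambda\sigma_i/\tau$, so that $bq\geq\Lambda v_C/\tau$.
Since $\|g_C\|_2\lesssim\Lambda v_C$, we have $\bbE(g_C-bq)_+\lesssim\tau\Lambda v_C$.
Lemma~\ref{lem:clip} with $f=g_C$ and $\hat f=\hat g_C$ gives
\begin{equation}\label{eq:gain}
\bbE|\nu g_C|\lesssim\tau\Lambda(\bmu e_i+\sigma_i).
\end{equation}
The same bound holds for $g_P$.

{\em Step 4: Summation.}
By Eq.~\ref{eq:env}, $F_\calP\leq36K\Lambda q\,\mu V_\calP$.
So Lemma~\ref{lem:clip} gives $|\nu F_\calP|\lesssim\tau\Lambda\mu V_\calP$, and in particular $\tJ(\calP)\leq2J(\calP)$.
Insert Eqs.~\ref{eq:delta} and~\ref{eq:gain} in Eq.~\ref{eq:decomp}, and use Eq.~\ref{eq:budget} and $J(\calP)\leq J(\calC)$:
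\[
|\tJ(\calC)-J(\calC)|\lesssim\tau\Lambda\,\bmu(V_\calC+V_\calP)\lesssim\tau\Lambda\bigl(J(\calC)+\tJ(\calC)\bigr).
\]
The choice of $\tau$ completes the proof.
\end{proof}

\subsection{Return to the Kullback-Leibler loss}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Take $\eps=1/\log n$ and $M=e^5m/(K\log^{12}n)$.
For large $n$ we have $e^4\leq M\leq n$, and Theorem~\ref{thm:skew} applies.
Put $\varrho=\log n/(\log M-3)$.
Lemma~\ref{lem:skew}(iii) holds pointwise, so $J\leq L\leq\varrho J$ and $\tJ\leq\tL\leq\varrho\tJ$.
Therefore
\[
\frac{1-\eps}\varrho L\leq\tL\leq(1+\eps)\varrho L .
\]
Let $\calC^*$ minimize $L$, and let $f=\sum_{C\in\calC^*}E_C$.
By Eqs.~\ref{eq:env} and~\ref{eq:cm}, $f\leq bq$ with $b=72KL(\calC^*)\log n$.
Apply Lemma~\ref{lem:clip} to this one function, with $\tau=\eps/2$ and $\delta=1/(2n)$.
Since $m\geq K\log^{12}n$, it gives $\tL(\calC^*)\leq(1+\eps)L(\calC^*)$.
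So if $\tL(\calC)\leq\gamma\min\tL$, then
\[
L(\calC)\leq\frac{\varrho}{1-\eps}\,\gamma\tL(\calC^*)\leq\gamma\varrho\,\frac{1+\eps}{1-\eps}\,L(\calC^*).
\]
Finally $(\log M-3)(1-2\eps)\geq\log M-5$, so that $\varrho(1+\eps)/(1-\eps)\leq\rho_+$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

A Monte Carlo generator of a mixture family can be strictly convex with $D$ variates, but reliable clustering takes about $KD$ (Theorems~\ref{thm:lower} and~\ref{thm:above}).
With fewer variates, the best proposal loses the factor $\log n/\log(m/K)$ in the worst case, within the ranges of Table~\ref{tab:summary} (Theorems~\ref{thm:lower} and~\ref{thm:below}).

These results count variates and do not bound running time.
The proposal depends on the Bhattacharyya coefficients of the data, which are themselves integrals.
It enters only through Eq.~\ref{eq:lev}, so any density that dominates a constant multiple of it also works.
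We have not optimized the powers of $\log n$ and $\eps$, and the exact ratio remains open when $m/K$ is polylogarithmic in $n$.

Our lower bound concerns the importance-sampling generator of~\cite{NH}.
It would be interesting to know whether another explicit generator with far fewer than $KD$ terms, for instance one with a quadratic correction, preserves the losses of all $K$-partitions.

\appendix

\section{Scalar inequalities}\label{sec:app}

We use the standard bounds $h(a,z)\leq\kl(a:z)\leq(a-z)^2/z$.
If $a\leq4z$, the right side is at most $9h(a,z)$.
If $a\geq4z$, then $a\leq4h(a,z)$.

\begin{proof}[Proof of Eq.~\ref{eq:cm}]
For $a\geq z$ we have $\kl(a:z)\leq a\log(a/z)$.
Hence $\kl(a:z)\leq9h(a,z)\log n$ whenever $a\leq nz$.
Since $\bar a_C=\bar r_C^2+v_C$, the sum
\[
\sum_{i\in C}h(a_i,\bar a_C)=|C|\bigl(v_C+(\sqrt{\bar a_C}-\bar r_C)^2\bigr)
\]
lies between $|C|v_C$ and $2|C|v_C$.
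\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skew}]
Direct calculation gives
\begin{equation}\label{eq:ident}
d(a:z)=\kl(a:w)+(M-1)\kl(z:w)=\kl(a:z)-M\kl(w:z).
\end{equation}
Also $\partial_zd=(M-1)\log(z/w)$.
This derivative is always at most $1$, and it is at most $0$ when $z\leq a$.

(i) The first identity gives $d\geq h(a,w)+h(z,w)\geq h(a,z)/2$.
The second gives $d\leq\kl$, which settles the upper bound for $a\leq4z$.
For $a\geq4z$ we have $d(a:z)\leq d(a:0)=a\log M\leq4h(a,z)\log M$.

(ii) Let $\beta=1/(M-1)$, so that $\partial_a\partial_zd=-1/(\beta a+z)$.
Let $\Psi(z)\in L^2(0,\infty)$ be the function $u\mapsto\int_0^ze^{-us}\,\mathrm{d}s$, and let $\Phi(a)=\Psi(\beta a)/\beta$.
Both sides of the claimed identity equal $\int_y^a\int_y^z(\beta s+s')^{-1}\,\mathrm{d}s'\,\mathrm{d}s$.
Moreover,
\[
\|\Psi(z)-\Psi(y)\|^2=\int_y^z\!\!\int_y^z\frac{\mathrm{d}s\,\mathrm{d}s'}{s+s'}
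\leq\int_y^z\!\!\int_y^z\frac{\mathrm{d}s\,\mathrm{d}s'}{2\sqrt{ss'}}=2h(z,y).
\]
The bound for $\Phi$ follows by scaling.

(iii) The first inequality follows from $d\leq\kl$.
For the second, put $A=\log M-2\geq2$.
By Eq.~\ref{eq:ident},
\[
d(a:z)\geq\kl(a:z)-\frac{(a-z)^2}{Mz}.
\]
If $a\geq Mz$, then $d(a:z)\geq d(a:a/M)\geq Aa$.

Suppose that $a\leq Mz$.
The ratio $z\,\kl(a:z)/(a-z)^2$ decreases in $a/z$, because $s\log s$ has a decreasing second derivative.
At $a/z=M$ it is at least $(A+1)/M$.
Hence $d(a:z)\geq\frac A{A+1}\kl(a:z)$.
The two cases together give
\[
\kl(a:z)\leq\frac{\log n}A\,d(a:z)\qquad\mbox{whenever }a\leq nz .
\]

Let $z$ minimize $\varphi_C$, let $a^*=\max_{i\in C}a_i$, and put $z'=\max(z,a^*/n)$.
If $z'>z$, then $a^*\geq Mz$, and so $a^*\leq d(a^*:z)/A\leq|C|\ell_C/A$.
Since $\partial_zd\leq1$, replacing $z$ by $z'$ increases $\sum_{i\in C}d(a_i:z)$ by at most $a^*$.
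Whether or not $z'>z$, we conclude that
\[
E_C\leq\sum_{i\in C}\kl(a_i:z')\leq\frac{\log n}A\Bigl(1+\frac1A\Bigr)|C|\ell_C\leq\frac{\log n}{A-1}\,|C|\ell_C .
\]
\end{proof}

\end{document}
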